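# The value of the extra-steps for systems of pseudomonotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequential method for a system of equilibrium problems visits one bifunction at a time. We prove that, for pseudomonotone bifunctions of Lipschitz type, removing the extra-step of the extragradient method from such methods has an exponential price. In dimension $d\ge3$, the extra-step allows all but $O(d\log(1/\varepsilon))$ iterates to be $\varepsilon$-solutions of the problem being visited. Without it, the optimal number of failures is $\varepsilon^{-\Theta(d)}$ on every convex body, even for randomized methods. For variational inequalities the price depends on the faces and tangent cones of the feasible set. We determine it up to an absolute constant for products of smooth bodies, and up to a factor $O(\log d)$ for every polytope.

## 1. Introduction

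Let $C$ be a closed convex set and let $f_1,\dots,f_N:C\times C\to\mathbb R$ be bifunctions. We consider the common solution problem
$$\text{find }x^*\in C\text{ such that }f_i(x^*,y)\ge0\quad\forall y\in C,\ i=1,\dots,N.\tag{1}$$
Common minimizers and common Nash equilibria have this form. The choice $f_i(x,y)=\langle A_i(x),y-x\rangle$ gives a system of variational inequalities.

For one pseudomonotone bifunction, the standard tool is the extragradient method [11, 16]:
$$\begin{cases}p_n=\operatorname{argmin}_{y\in C}\{\lambda f(x_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=\operatorname{argmin}_{y\in C}\{\lambda f(p_n,y)+\frac12\|x_n-y\|^2\}.\end{cases}\tag{2}$$
It uses two *sections* of $f$, namely $f(x_n,\cdot)$ and $f(p_n,\cdot)$, and the second depends on the first. For one operator, this extra-step can be replaced by information from the preceding iteration [12, 15], with no loss in the order of the rate for monotone problems [10]. Hieu [9] carried the idea to problem (1). His paper ends with the sequential scheme
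$$\begin{cases}y_{n+1}=\operatorname{argmin}_{y\in C}\{\lambda f_{[n]}(y_n,y)+\frac12\|x_n-y\|^2\},\\ C_n=\{z:\|y_{n+1}-z\|^2\le\|x_n-z\|^2+\eta_n\},\\ Q_n=\{z:\langle x_0-x_n,z-x_n\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}(x_0),\end{cases}\tag{3}$$
where $[n]$ runs cyclically through the indices and
$$\eta_n=\kappa\|x_n-x_{n-1}\|^2+2\lambda c_1\|y_n-y_{n-1}\|^2-(1-\tfrac1\kappa-2\lambda c_2)\|y_{n+1}-y_n\|^2.$$
Its convergence is asserted there without proof. The remembered information now belongs to a different bifunction, and (3) can in fact fail (Remark 2). We ask whether any sequential method can do without the extra-step.

We allow arbitrary computation, memory and randomization. At step $n$ the method proposes a point $y_n$ and receives the whole section $f_n(y_n,\cdot)$. The step is a *miss* if $y_n$ is not an $\varepsilon$-solution for $f_n$. This describes a pass through a large system, stochastic approximation with one evaluation per sample, and learning in a changing game with a common equilibrium.

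Put $\Lambda=\log(1/\varepsilon)$. If one extra section is allowed at each step, the optimal number of misses is $\Theta(d\Lambda)$ on every convex body in $\mathbb R^d$, however large $N$ is. Without it, Theorems 1 and 2 and their corollaries give the following orders as $\varepsilon\to0$.

| Problems | Feasible set | Optimal number of misses |
|---|---|---|
| equilibrium problems | any convex body, $d\ge3$ | $\varepsilon^{-\Theta(d)}$ |
| variational inequalities | product of $p$ smooth bodies | $\Theta(pd\Lambda)$ |
| variational inequalities | simple polytope | $\Theta(d^2\Lambda)$ |
| variational inequalities | any polytope | $w(C)\Lambda$, within a factor $O(\log d)$ |
| variational inequalities | ball $\times$ truncated circular cone | $\varepsilon^{-\Theta(d)}$ |

For a polytope,
$$w(C)=\max_F\ \dim F\cdot\deg F,$$
where $F$ runs through the faces and $\deg F$ counts the faces of the next dimension that contain $F$. For the $n\times n$ doubly stochastic matrices, $w(C)\ge(n-3)!$. Complicated feasible sets are the usual reason for avoiding the extra-step, yet these are the sets on which it is worth the most.

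The closest earlier separations concern particular iterations. Feng et al. [5, 6] found periodic games in which optimistic methods diverge while extragradient methods converge. The guarantees for optimistic methods in [2] depend on how fast the game changes. Anagnostides, Farina, Sandholm and Zhang [1] combined the extra-step with the ellipsoid method for one variational inequality, and showed that the plain ellipsoid method can fail. The lower bounds in Theorems 1 and 2 hold for all algorithms.

Several tools are borrowed. Theorem 1.i adapts the strict cuts of [1]. Reducing the dimension of a thin localization set is classical [7], as are lower bounds by bisection [13]. Hiding progress behind a random index appears in [3]. Theorem 3, on repeated passes in Hilbert space, uses a bilinear chain of the kind found in [14]. The main new ingredient is the pseudomonotone field of Lemma 2, which conceals the solution until the algorithm guesses a descent direction in advance.

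## 2. Preliminaries

Except in Theorem 3 and Remark 2, $C\subset\mathbb R^d$ is a convex body (compact, convex, with nonempty interior) of diameter at most $1$. Throughout, $0<\varepsilon<1$.

**Definition 1.** A bifunction $f$ on $C$ is

i. *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$;

ii. of *Lipschitz type* with constants $c_1,c_2>0$ if, for all $x,y,z\in C$,
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.$$

We use the hypotheses of [9], normalized by scaling.

- (A1) $f$ is pseudomonotone and $f(x,x)=0$.
- (A2) $f$ is of Lipschitz type with $c_1+c_2\le1$.
- (A3) $f$ is continuous and $|f|\le1$.
- (A4) Each section $f(x,\cdot)$ is convex and subdifferentiable.

The class EP consists of all finite sequences of such bifunctions that have a common solution $x^*$. Its subclass VI consists of those with $f_n(x,y)=\langle A_n(x),y-x\rangle$, where $A_n$ is $1$-Lipschitz and $\|A_n(x)\|\le1$. By (A1),
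$$f_n(y,x^*)\le0\quad\forall y\in C.\tag{4}$$
Set $\operatorname{gap}_n(y)=\max_{z\in C}(-f_n(y,z))$. In the class VI this function is $2$-Lipschitz.

**Definition 2.** At step $n$, a *one-call algorithm* chooses $y_n\in C$ and receives $f_n(y_n,\cdot)$. A *two-call algorithm* then also chooses $p_n\in C$ and receives $f_n(p_n,\cdot)$. Choices are measurable functions of the earlier answers and a random seed, and may depend on $C$ and $\varepsilon$. In both cases step $n$ is a *miss* if $\operatorname{gap}_n(y_n)>\varepsilon$. For $q\in\{1,2\}$ and $X\in\{\mathrm{EP},\mathrm{VI}\}$, put
$$M_q^X=\inf_{q\text{-call algorithms}}\ \sup_{(f_n)\in X}\ \mathbb E[\text{number of misses}].$$

The sequence $(f_n)$ is fixed before the run. By averaging, lower bounds may be proved with a random sequence. Arithmetic cost is not counted.

**Definition 3.** For $x\in C$, let $F_x$ be the face that contains $x$ in its relative interior. Let $T_x$ be the closed cone generated by $C-x$, and put $L_x=T_x\cap(-T_x)$. Then $T_x=L_x+T_x^0$, where $T_x^0=T_x\cap L_x^\perp$ is pointed. Let $\deg x$ be the number, possibly infinite, of extreme rays of $T_x^0$. For interior points set $\deg x=1$. Define
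$$w(C)=\sup\{\dim F_x\cdot\deg x:\ x\in C,\ \dim F_x\ge1\}.$$

For a polytope these objects depend only on $F=F_x$, and we write $T_F,L_F,T_F^0,\deg F$. The space $L_F$ is parallel to $F$. The extreme rays of $T_F^0$ correspond to the faces of dimension $\dim F+1$ that contain $F$.

Let $\Delta_k$ be the largest degree of a $k$-dimensional face. Since $T_{F'}=T_F+L_{F'}$ whenever $F\subset F'$, we have $\Delta_1\ge\dots\ge\Delta_d=1$.

We need three classical facts. The first is Grünbaum's inequality [8], and the second is due to Minkowski and Radon; see [17].

**Lemma 1.** Let $K$ be a compact convex set of dimension $k\ge1$ with centroid $c$.

i. If $K'\subset K$ is convex and $c$ is not interior to $K'$ relative to $\operatorname{aff}K$, then
$$\operatorname{vol}_kK'\le(1-e^{-1})\operatorname{vol}_kK\le e^{-2/5}\operatorname{vol}_kK.$$

ii. An affine function $\ell\ge0$ on $K$ satisfies $\max_K\ell\le(k+1)\ell(c)$.

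iii. A cap of angular radius $\varphi\le\pi/2$ on the unit sphere of $\mathbb R^{k+1}$ has normalized measure at most $\frac12\sin^k\varphi$.

Part iii follows by comparing the area of the cap with that of the hemisphere on the same base.

## 3. Complexity analysis

We begin with the construction behind the lower bounds. Let $a(u)=\max\{-1,\min\{u,1\}\}$ and $t_\pm=\max\{\pm t,0\}$. Define a field on $\mathbb R^2$ by
$$G(u,t)=\frac{\big(t_+a(u),\ -a(u)^2-t_-\big)}{1+|t|}.$$

**Lemma 2.** The field $G$ is $3$-Lipschitz and satisfies $\|G\|\le1$. The bifunction $\langle G(p),p'-p\rangle$ is pseudomonotone on $\mathbb R^2$.

*Proof.* The bound on $\|G\|$ is immediate. The field is continuous and piecewise smooth, with $\|\partial_uG\|\le2$ and $\|\partial_tG\|\le\sqrt2$. Hence it is $3$-Lipschitz.

Let $\chi(u)=|u|$ for $|u|\le1$, and $\chi(u)=e^{|u|-1}$ otherwise. This function is convex, and $\chi'/\chi=1/a$ away from $0$. Put
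$$\pi(u,t)=\begin{cases}t,&t<0,\\ t/\chi(u),&t\ge0,\ u\ne0,\\ +\infty,&t\ge0,\ u=0.\end{cases}$$
For $p=(u,t)$ and $p'=(u',t')$, we claim that
$$\pi(p')\ge\pi(p)\ \Longrightarrow\ \langle G(p),p'-p\rangle\le0,\tag{5}$$
with strict inequality when $\pi(p)<\pi(p')<\infty$.

If $\pi(p)=\infty$, then $G(p)=0$. If $t<0$, then $G(p)$ is a positive multiple of $(0,-1)$, and $t'\ge t$, strictly in the strict case. If $t\ge0$ and $u\ne0$, convexity of $\chi$ gives
$$t'\ge\pi(p)\chi(u')\ge t\Big(1+\frac{u'-u}{a(u)}\Big),$$
and the first inequality is strict in the strict case. Multiplication by $a(u)^2$ proves the claim.

Now suppose that $\langle G(p'),p-p'\rangle>0$. Then $\pi(p')<\infty$, and (5) with the points exchanged gives $\pi(p)<\pi(p')$. Therefore $\langle G(p),p'-p\rangle<0$. This is the contrapositive of pseudomonotonicity. $\square$

**Lemma 3.** Let $u,t:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Suppose that $t$ is concave, and that $u$ is either affine, or convex and nonnegative. For $\Pi=(u,t)$ and $0<\beta\le1$, set
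$$f(x,y)=\frac\beta6\big\langle G(\Pi(x)/\beta),\ \Pi(y)-\Pi(x)\big\rangle.$$

i. The bifunction $f$ satisfies (A1)–(A4), and every zero of $\Pi$ in $C$ is a solution. If $u$ and $t$ are affine, $f$ comes from a $1$-Lipschitz operator bounded by $1$.

ii. If $|u(y)|\ge\beta$ and $t(y)\le0$, then
$$f(y,z)=\frac\beta6\big(t(y)-t(z)\big),\qquad \operatorname{gap}(y)\ge\frac\beta6\max_Ct.\tag{6}$$

iii. If $|u(y)|\ge\beta$, the section at $y$ depends on $u$ only through the sign of $u(y)$ and the function $u(\cdot)-u(y)$.

*Proof.* Conditions (A1) and (A3) follow from Lemma 2. The second component of $G$ is nonpositive, and the first is nonnegative when $u\ge0$. This gives (A4). Since $\Pi$ is $\sqrt2$-Lipschitz,
$$\begin{aligned}f(x,y)+f(y,z)-f(x,z)&=\frac\beta6\big\langle G(\Pi(y)/\beta)-G(\Pi(x)/\beta),\ \Pi(z)-\Pi(y)\big\rangle\\&\ge-\|x-y\|\,\|y-z\|.\end{aligned}$$
Thus (A2) holds with $c_1=c_2=1/2$. In the affine case the operator is $\frac\beta6(D\Pi)^{T}G(\Pi(x)/\beta)$, which has the stated bounds. The remaining assertions are read from the formula for $G$. $\square$

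Our first main result concerns equilibrium problems.

**Theorem 1.** Let $C$ contain a ball of radius $r$.

i. $M_2^{\rm EP}\le5d\log(2/\varepsilon)$.

ii. If $d\ge3$ and $k=\lfloor(d-1)/2\rfloor$, then
$$\frac12\left\lfloor\frac14\Big(\frac{r^2}{7\varepsilon}\Big)^{k/2}\right\rfloor\le M_1^{\rm EP}\le\Big(\frac8{\varepsilon^2}\Big)^d.$$

*Proof.* Write $C_\delta=(1-\delta)x^*+\delta C$.

i. Put $\delta=\varepsilon^2/4$ and start with $K=C$. Always take for $y_n$ the centroid of $K$. After a miss, choose $z$ with $f_n(y_n,z)<-\varepsilon$ and request the section at $p_n=y_n+\frac\varepsilon2(z-y_n)$. By (A2) and convexity,
$$f_n(p_n,y_n)\ge-f_n(y_n,p_n)-\|p_n-y_n\|^2>\delta.$$
On the other hand, (4), (A3) and convexity give $f_n(p_n,\cdot)\le\delta$ on $C_\delta$.

Replace $K$ by $\{x\in K:f_n(p_n,x)\le\delta\}$. This keeps $C_\delta$ and removes the centroid. By Lemma 1.i it can happen at most $\frac52d\log(1/\delta)$ times.

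ii. For the lower bound we may assume that $s=\sqrt{7\varepsilon}/r<1$ and that the ball is centered at $0$. Write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{d-k}$. Put $N=\lfloor s^{-k}/4\rfloor$.

Choose $\theta$ uniformly in the ball of radius $r$ in $\mathbb R^k$. Independently, choose independent uniform unit vectors $\zeta_1,\dots,\zeta_N\in\mathbb R^{d-k}$. Define $f_n$ by Lemma 3 with $\beta=rs$ and
$$u(x)=\|x'-\theta\|,\qquad t_n(x)=s\langle\zeta_n,x''\rangle-\sqrt{1-s^2}\,\big\|x''-\langle\zeta_n,x''\rangle\zeta_n\big\|.$$
The point $(\theta,0)$ is a common solution, and $\max_Ct_n\ge rs$.

Consider an auxiliary run in which every query $y_n$ receives the answer $\frac\beta6(t_n(y_n)-t_n(\cdot))$. In this run $y_n$ is independent of $\theta$ and $\zeta_n$. Hence
$$\mathbb P(u(y_n)<\beta)\le s^k.$$
The inequality $t_n(y_n)>0$ requires the angle between $y_n''$ and $\zeta_n$ to be less than $\arcsin s$. Since $d-k-1\ge k$, Lemma 1.iii bounds its probability by $s^k$ as well.

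With probability at least $1/2$, none of these $2N$ events occurs. In that case (6) shows, by induction on $n$, that the real and auxiliary runs coincide. Every gap is then at least $r^2s^2/6>\varepsilon$, so all $N$ steps are misses.

For the upper bound put $\delta=\varepsilon^2/8$. Let $y\in C_\delta$, $z\in C$ and $p=y+\frac\varepsilon2(z-y)$. Convexity and (A2) give
$$\frac\varepsilon2f_n(y,z)\ge f_n(y,p)\ge-f_n(x^*,y)-\delta^2-\frac{\varepsilon^2}4\ge-\delta-\delta^2-\frac{\varepsilon^2}4\ge-\frac{\varepsilon^2}2.$$
Thus no point of $C_\delta$ ever produces a miss. Draw a uniform point of $C$, keep it until a miss, and then draw again. The expected number of misses is at most $\delta^{-d}$. $\square$

**Remark 1.** Up to a constant in the exponent, no one-call algorithm improves on blind random search. Given $\theta$, the hard bifunctions are independent and identically distributed, so the bound covers stochastic approximation. Parallel evaluation does not replace the extra-step either. If $j$ sections of each $f_n$ are requested simultaneously, the same proof works with $N=\lfloor s^{-k}/(4j)\rfloor$.

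For variational inequalities the same obstruction can come from the feasible set.

**Corollary 1.** Let $k\ge1$ and
$$C=\{(x',v,h)\in\mathbb R^{k+1}\times\mathbb R^{k+1}\times\mathbb R:\ \|x'\|\le\tfrac13,\ \|v\|\le h\le\tfrac13\}.$$
Then $M_1^{\rm VI}\ge\frac12\lfloor\frac12(324\varepsilon)^{-k/4}\rfloor$.

*Proof.* We may assume that $s=9\sqrt\varepsilon<1/2$. Take independent uniform unit vectors $\theta,\zeta_n\in\mathbb R^{k+1}$. Apply Lemma 3 with
$$\beta=s/3,\qquad u=\tfrac13-\langle\theta,x'\rangle,\qquad t_n=\big(\langle\zeta_n,v\rangle-(1-s)h\big)/\sqrt2.$$
The point $(\theta/3,0,0)$ is a common solution. The bound in (6) is at least $s^2/(54\sqrt2)>\varepsilon$. In the auxiliary run, each of the events $u(y_n)<\beta$ and $t_n(y_n)>0$ has probability at most $\frac12(2s)^{k/2}$, by Lemma 1.iii. Conclude as in Theorem 1. $\square$

We now construct a one-call algorithm for the class VI on a polytope $C$. For a face $F$ of positive dimension, put
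$$\gamma_F(g)=\max\{-\langle g,v\rangle:\ v\in T_F,\ \|v\|\le1\}.$$
This function is $1$-Lipschitz.

Let $\mu_F$ be the following distribution. With probability $1/2$, take a uniform unit vector of $L_F$. Otherwise choose uniformly among the unit generators $v_j$ of the extreme rays of $T_F^0$. When $F=C$, always use the first option.

There is $\alpha=\alpha(C)\in(0,1]$ such that, for all such $F$ and all $g$,
$$\mu_F\{v:-\langle g,v\rangle\ge\alpha\gamma_F(g)\}\ge\frac1{6\deg F}.\tag{7}$$
Indeed, since $T_F^0$ is pointed, $\gamma_F(g)$ is at most a constant times the largest of the numbers $\|P_{L_F}g\|$ and $-\langle g,v_j\rangle$. Moreover, for a sufficiently small $\alpha'>0$, a uniform unit vector $v\in L_F$ satisfies $-\langle g,v\rangle\ge\alpha'\|P_{L_F}g\|$ with probability at least $1/3$.

Let $\sigma$ be the least positive distance between a vertex and the hyperplane of a facet. Set
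$$R=\frac{32(d+1)}{\alpha^2\sigma},\qquad r_k=\varepsilon R^{-k-1},\qquad \rho_k=\frac{4r_k}\alpha.$$

**Algorithm 1.**

**Initialization.** Set $F=K=C$ and $n=1$.

**Step 1.** Let $k=\dim F$ and let $c$ be the centroid of $K$. If $k=0$, propose $c$ at all remaining steps. Otherwise, look for a facet $E$ of $C$ such that $E\not\supset F$ and $\operatorname{dist}(c,\operatorname{aff}E)<\rho_k$. If there is one, replace $(F,K)$ by
$$F'=F\cap E,\qquad K'=\{x\in F':\operatorname{dist}(x,K)\le3r_{\dim F'}\}$$
and repeat Step 1.

**Step 2.** Draw $v\sim\mu_F$, propose $y_n=c+\rho_kv$, and receive $g=A_n(y_n)$.

**Step 3.** If $-\langle g,v\rangle>\frac\alpha2\gamma_F(g)$, make a *cut*: replace $K$ by $\{x\in K:\langle g,x-c\rangle\le0\}$. In either case, increase $n$ and return to Step 1.

The point $y_n$ is feasible. The direction $v\in T_F$ respects the facets that contain $F$, and all other facet hyperplanes are at distance at least $\rho_k$. Below, $O_C(1)$ denotes a quantity bounded in terms of $C$ alone.

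**Lemma 4.** Algorithm 1 is well defined and has the following properties.

i. At all times, $\operatorname{dist}(x^*,F)\le r_k$ and $K\supset\{x\in F:\|x-x^*\|\le2r_k\}$.

ii. For each $j$, at most $\frac52j\Lambda+O_C(1)$ cuts are made on faces of dimension at most $j$.

iii. Given the past, the probability of a miss on a face of dimension $k\ge1$ is at most $6\Delta_k$ times the probability of a cut. There are no misses when $k=0$.

*Proof.* i. The assertion holds initially. Suppose that a cut is made, and let $x\in F$ satisfy $\|x-x^*\|\le2r_k$. Since $x^*-x\in T_F$, inequality (4) gives
$$\begin{aligned}\langle g,x-c\rangle&=\langle g,x-x^*\rangle+\langle g,x^*-y_n\rangle+\rho_k\langle g,v\rangle\\&<\Big(2r_k-\frac\alpha2\rho_k\Big)\gamma_F(g)=0.\end{aligned}\tag{8}$$
Thus cuts preserve the assertion.

Suppose next that the face changes. Let $\ell$ be the distance to $\operatorname{aff}E$, which is affine on $C$. By Lemma 1.ii, $\ell\le(d+1)\rho_k$ on $K$. Write a point of $K$ as a convex combination of vertices of $F$. The vertices outside $E$ have total weight at most
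$$(d+1)\rho_k/\sigma\le(R-1)r_k<1.$$
Hence $F'$ is nonempty, and every point of $K$ lies within $(R-1)r_k$ of it. Since $\operatorname{dist}(x^*,K)\le r_k$, we obtain
$$\operatorname{dist}(x^*,F')\le Rr_k\le r_{\dim F'}.$$
The inclusion for $K'$ follows from the triangle inequality.

ii. Put $\Phi=\log(\varepsilon^{-k}\operatorname{vol}_kK)$, with $\operatorname{vol}_0=1$. By part i, $K$ contains a translate of $r_kF$. Therefore
$$-O_C(1)\le\Phi\le k\Lambda.$$
By (8), the cutting functional is not constant on $F$. Lemma 1.i shows that each cut lowers $\Phi$ by at least $2/5$.

A change of face raises $\Phi$ by at most $O_C(1)$. To see this, let $k'=\dim F'$ and let $U$ be the closed $4r_{k'}$-neighborhood of $K$ in $\operatorname{aff}F$. The set $K$ contains a $k$-dimensional ball whose radius is a fixed multiple of $\varepsilon$. So $U$ lies in a dilate of $K$ with ratio $O_C(1)$. Also, $U$ contains the orthogonal sum of $K'$ and a $(k-k')$-dimensional ball of radius $r_{k'}$. Thus
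$$\varepsilon^{k-k'}\operatorname{vol}_{k'}K'\le O_C(1)\operatorname{vol}_kK.$$
There are at most $d$ changes of face. Apply these estimates from the first moment at which $\dim F\le j$.

iii. If $k=0$, part i gives $\operatorname{gap}_n(c)\le2r_0\le\varepsilon$. Let $k\ge1$, and note that $\rho_k\le\alpha\varepsilon/8$. If $\operatorname{gap}_n(c)\le\varepsilon/2$, a miss is impossible.

Otherwise put $g_0=A_n(c)$ and $\gamma_0=\gamma_F(g_0)$. Since $C-c\subset T_F$, we have $\gamma_0>\varepsilon/2$. Hence $\|g-g_0\|\le\rho_k\le\alpha\gamma_0/4$. By (7), with probability at least $1/(6\Delta_k)$ we have $-\langle g_0,v\rangle\ge\alpha\gamma_0$. In that event
$$-\langle g,v\rangle\ge\tfrac34\alpha\gamma_0>\tfrac58\alpha\gamma_0\ge\tfrac\alpha2\gamma_F(g),$$
so a cut is made. $\square$

Call a convex body *smooth* if its boundary is of class $C^2$. Intervals are included. On such a body, a descent direction can be guessed with constant probability.

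**Lemma 5.** Let $D$ be a smooth body of diameter at most $1$. There is $\alpha>0$ with the following property for all sufficiently small $\tau>0$. For each $c\in D$ there is a random point $y\in D$ with $\|y-c\|\le2\tau^2$ such that
$$\mathbb P\big(\langle g,c-y\rangle\ge\alpha\tau^3\big)\ge1/9$$
whenever $\|g\|\le1$ and $\max_{z\in D}\langle g,c-z\rangle\ge\tau$.

*Proof.* For some $r>0$, every boundary point lies on a ball of radius $r$ contained in $D$. Write $c=b+s\nu$, where $b$ is a nearest boundary point and $\nu$ is the inner unit normal at $b$. Put $\rho=\tau^2$. Choose $y$ with equal probabilities among
$$c+\rho\nu,\qquad c-\rho\nu,\qquad c+\rho v+(\rho^2/r)\nu,$$
where $v$ is a uniform unit vector in $\nu^\perp$. Replace the second point by $c$ if $s<\rho$, and the third by $c$ in dimension one.

All three points are feasible for small $\tau$. This is clear for the second point, and for all of them if $s\ge2\rho$. If $s<2\rho$, the first and third lie in the inscribed ball at $b$.

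Let $g^\perp$ be the component of $g$ orthogonal to $\nu$. For a maximizing $z$,
$$\tau\le\|g^\perp\|+\langle g,\nu\rangle\langle\nu,c-z\rangle,\qquad -1\le\langle\nu,c-z\rangle\le s\le1.$$
So one of three cases occurs.

- If $\langle g,\nu\rangle\le-\tau/2$, the first point has $\langle g,c-y\rangle\ge\tau^3/2$.
- If $\langle g,\nu\rangle\ge\tau/2$ and $s\ge\tau/2$, the second point has the same property.
- If $\|g^\perp\|\ge\tau/2$, the third point satisfies $\langle g,c-y\rangle\ge\alpha'\tau^3/2-\tau^4/r$ with probability at least $1/3$. Here $\alpha'>0$ depends only on the dimension. $\square$

We can now prove the second main result. All limits are taken as $\varepsilon\to0$ with $C$ fixed.

**Theorem 2.**

i. For every convex body,
$$\liminf\frac{M_1^{\rm VI}}\Lambda\ge\frac{w(C)}{50},\qquad \liminf\frac{M_2^{\rm VI}}\Lambda\ge\frac d3.$$

ii. For every polytope,
$$\limsup\frac{M_1^{\rm VI}}\Lambda\le15\sum_{k=1}^d\Delta_k\le15(1+\log d)\,w(C).$$

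iii. For every product of $p$ smooth bodies,
$$\limsup\frac{M_1^{\rm VI}}\Lambda\le90\,pd\le540\,w(C).$$

*Proof.* i. Fix $x^0\in C$ with $k=\dim F_{x^0}\ge1$, and an integer $m$ with $2\le m\le\deg x^0$.

We first construct $1$-Lipschitz affine functions $t_1,\dots,t_m$ that vanish on $F_{x^0}$ and whose positivity sets in $C$ are nonempty and pairwise disjoint. The pointed cone $T_{x^0}^0$ has a compact base $B$ in a hyperplane that avoids the origin. Choose $m$ extreme points of $B$ and disjoint open neighborhoods $U_j$ of them.

The $j$-th point lies outside the compact set $\operatorname{conv}(B\setminus U_j)$. So some affine function on the hyperplane is positive at that point and negative on $B\setminus U_j$. Extend it to a linear functional that vanishes on $L_{x^0}$, normalize it, and evaluate it at $x-x^0$. This defines $t_j(x)$. It is positive somewhere on $C$ because $C-x^0$ generates a dense subcone of $T_{x^0}$.

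Put $\tau=\min_j\max_Ct_j$ and $\beta=7\varepsilon/\tau$. Let $b_1,\dots,b_k$ be an orthonormal basis of the space parallel to $F_{x^0}$. Choose $l>0$ such that
$$x^*=x^0+\sum_i\theta_ib_i\in F_{x^0}\qquad\text{whenever all }|\theta_i|\le l.$$
Draw the $\theta_i$ independently and uniformly from $\Theta=2\beta\mathbb Z\cap[-l,l]$. Set
$$h=\lfloor\Lambda/(2\log2)\rfloor,\qquad n_0=\lfloor mh/4\rfloor.$$

The sequence of problems has $k$ stages of $n_0$ steps each. At step $n$ of stage $i$, use Lemma 3 with
$$u(x)=\langle b_i,x-x^0\rangle-\theta_i,\qquad t=t_{J_n},$$
where the $J_n$ are independent and uniform in $\{1,\dots,m\}$. The sequence belongs to VI, with common solution $x^*$.

Call step $n$ a *hit* if $t_{J_n}(y_n)>0$, and a *discovery* if $|u(y_n)|<\beta$. By (6), a step that is neither is a miss. Since $y_n$ is independent of $J_n$, a hit has probability at most $1/m$. By Markov's inequality, a stage has more than $h$ hits with probability at most $1/4$.

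Consider stage $i$, and fix all randomness except $\theta_i$. By Lemma 3, until the first discovery the answers depend on $\theta_i$ only through one sign at each hit. Each string of $h$ signs therefore determines at most $n_0$ queries. Each query is a discovery for at most one value in $\Theta$. Consequently,
$$\mathbb P(\text{the stage has a discovery and at most }h\text{ hits})\le n_02^h/|\Theta|.\tag{9}$$
The right side is of order at most $\sqrt\varepsilon\,\Lambda$, so it is eventually below $1/8$.

Every step is thus a miss with probability at least $1-\frac14-\frac18-\frac1m\ge\frac18$. The expected number of misses is at least $kn_0/8$, which exceeds $km\Lambda/50$ for small $\varepsilon$.

For two calls, take an interior point $x^0$, $k=d$, $\beta=2\sqrt\varepsilon$ and $n_0=\lfloor\Lambda/3\rfloor$. In stage $i$ use the monotone operator $\beta\,a(u(x)/\beta)\,b_i$. At a point with $|u|\ge\beta$, the answer is determined by one sign and the gap is at least $\beta^2>\varepsilon$. As in (9), a discovery among the $2n_0$ queries of a stage has probability at most $2n_04^{n_0}/|\Theta|$, which tends to $0$.

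This proves the bound $d/3$. Since $M_1^{\rm VI}\ge M_2^{\rm VI}$, it also covers points of degree $1$. Taking the supremum over $x^0$ and $m$ completes part i.

ii. Let $N_k$ be the number of cuts made by Algorithm 1 in dimension $k$. By Lemma 4.iii, the expected number of misses is at most $6\,\mathbb E\sum_k\Delta_kN_k$. Put $\Delta_{d+1}=0$. Summation by parts and Lemma 4.ii give
$$\sum_{k=1}^d\Delta_kN_k=\sum_{j=1}^d(\Delta_j-\Delta_{j+1})\sum_{k\le j}N_k\le\frac52\Lambda\sum_{k=1}^d\Delta_k+O_C(1).$$
The second inequality of part ii follows from $\Delta_k\le w(C)/k$.

iii. Put $\tau=\varepsilon/(2p)$ and $\delta=\tau^4$, and start with $K=C$. At each step, take the centroid $c$ of $K$, select one factor uniformly, and move that component of $c$ as in Lemma 5. Propose the resulting point $y_n$. Then replace $K$ by
$$\{x\in K:\langle A_n(y_n),x-y_n\rangle\le\delta\}.$$
By (4), $K$ always contains $(1-\delta)x^*+\delta C$. Hence the centroid is removed at most $\frac52d\log(1/\delta)$ times.

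For small $\varepsilon$, a miss requires $\operatorname{gap}_n(c)>\varepsilon/2$. This gap is a sum over the factors, so some factor contributes at least $\tau$. Let $\alpha$ be the smallest of the constants of Lemma 5 for the factors. With probability at least $1/(9p)$,
$$\langle A_n(y_n),c-y_n\rangle\ge\alpha\tau^3-4\tau^4>\delta,$$
and the centroid is removed. The expected number of misses is therefore at most $90pd\log(2p/\varepsilon)$.

It remains to check that $w(C)\ge pd/6$. For $p=1$, use an interior point. For $p\ge2$, take boundary points in the $\lfloor p/2\rfloor$ factors of least dimension, and interior points in the others. The resulting point has degree $\lfloor p/2\rfloor\ge p/3$, and its face has dimension at least $d/2$. $\square$

**Corollary 2.**

i. Every polytope has $w(C)\ge\lfloor d^2/4\rfloor$. On simple polytopes, including boxes and products of simplices, $M_1^{\rm VI}=\Theta(d^2\Lambda)$ with absolute constants.

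ii. On the polytope of $n\times n$ doubly stochastic matrices, $n\ge4$, rescaled and viewed in its affine hull,
$$\liminf\frac{M_1^{\rm VI}}{M_2^{\rm VI}}\ge\frac{(n-3)!}{250(n-1)^2}.$$

*Proof.* A proper $k$-dimensional face has degree at least $d-k$, with equality in a simple polytope. Together with Theorem 2, this gives part i.

For part ii, consider the edge joining the identity to the transposition $(1\,2)$. Let $\pi$ be a cycle of length $n-2$ on $\{3,\dots,n\}$. The matrices supported on the diagonal and the positions $(1,2)$, $(2,1)$, $(i,\pi(i))$ form a two-dimensional face containing this edge. Hence $w(C)\ge(n-3)!$. Apply Theorems 2.i and 1.i with $d=(n-1)^2$. $\square$

We do not know whether the logarithm in Theorem 2.ii is needed, or whether $w(C)$ gives the right order for all convex bodies.

So far each problem has been visited once. Scheme (3) returns to it after $N$ steps. The next result shows that, for deterministic methods, these returns do not replace the extra-step.

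**Theorem 3.** Let $C$ be the ball of radius $1/2$ about $0$ in an infinite-dimensional Hilbert space. Let operators $A_1,\dots,A_N$ satisfying the conditions of the class VI be visited cyclically.

i. The extragradient method makes at most $12/\varepsilon^2$ misses over all passes.

ii. Let $m$ be an integer with $1\le m<1/(32\varepsilon)$. For every $N$ and every deterministic one-call algorithm, there are monotone affine operators of this class for which all of the first $mN$ steps are misses.

*Proof.* i. Apply (2) to the current operator with $\lambda=1/2$, and propose $x_n$. The standard estimate for pseudomonotone $1$-Lipschitz operators ([4, Section 12.1], with the same proof in Hilbert space) is
$$\|x_{n+1}-x^*\|^2\le\|x_n-x^*\|^2-(1-\lambda^2)\|x_n-p_n\|^2.$$
Thus $\sum_n\|x_n-p_n\|^2\le4/3$. The projection inequality for $p_n$ gives $\operatorname{gap}_n(x_n)\le3\|x_n-p_n\|$, and the bound follows.

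ii. We use orthonormal vectors $b_j$ and $\zeta_{ij}$, for $j\le m$ and $i\le N$, chosen during the run. Put
$$\xi_j(x)=\langle b_j,x\rangle,\quad \xi_0=\frac1{4\sqrt m},\qquad z_{ij}(x)=\langle\zeta_{ij},x\rangle,\quad z_{i,m+1}=0,$$
and define
$$A_i=\frac12\sum_{j=1}^m\big[(\xi_{j-1}-\xi_j)\zeta_{ij}+(z_{ij}-z_{i,j+1})b_j\big].$$
The linear part of $A_i$ is skew-adjoint and has norm at most $1$. All the operators vanish at $x^*=\xi_0\sum_jb_j$, and $\|x^*\|=1/4$.

Choose $\zeta_{ij}$ just after the query to $A_i$ in pass $j$, and choose $b_j$ at the end of pass $j$. Take each vector orthogonal to all queries made and all vectors chosen before it. The answer of $A_i$ in pass $j$ then involves only $\zeta_{i1},\dots,\zeta_{ij}$ and $b_1,\dots,b_{j-1}$. So the construction is consistent.

Every query $y$ in the first $m$ passes has $\xi_m(y)=0$. By the Cauchy–Schwarz inequality, $\|A_i(y)\|\ge\xi_0/(2\sqrt m)=1/(8m)$. Since $\langle A_i(y),y-x^*\rangle=0$, the gap at $y$ equals
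$$\langle A_i(y),x^*\rangle+\tfrac12\|A_i(y)\|\ge\frac1{32m}>\varepsilon.\qquad\square$$

**Remark 2.** Scheme (3) need not converge to a solution at all. Take $C=\mathbb R^2$, $N=3$ and $x_0=x_1=y_0=y_1=(1,0)$. Let $J$ be the rotation by $\pi/2$, and let the operators used at $n=1,2,3$ be $0$, $sJ$ and $-J$, with $s>0$ small. The only common solution is $0$, and we may take $c_1=c_2=1/2$. For the parameters allowed in [9], $\omega=1-1/\kappa-\lambda$ is positive.

Direct calculation gives $x_2=y_2=x_0$ and
$$y_3=(1,-\lambda s),\qquad x_3=\big(1,-\tfrac12(1+\omega)\lambda s\big),\qquad y_4-x_3=\lambda(\lambda s,1).$$
As $s\to0$ we have $\eta_3\to-\omega\lambda^2$. So for small $s$, every $z\in C_3$ satisfies $2\langle y_4-x_3,z-x_3\rangle\ge\lambda^2$. On $Q_3$, the second coordinate of $z-x_3$ is nonpositive. Hence $\|x_4-x_0\|\ge1/(2s)>1$. The distance $\|x_n-x_0\|$ is nondecreasing as long as the iterates are defined, so they cannot converge to $0$.
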